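\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\Mer}{\mathrm{Mer}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\uZ}{\underline{Z}}

\begin{document}

\title[Good-news jumps and voluntary retirement]{Impact of Good-News Jumps on the Portfolio Effect of Voluntary Retirement Under Exponential Utility}
\author{Claude}
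\date{Autonomous unpublished manuscript}

\begin{abstract}
In the exponential (CARA) utility model of Gang and Shin, a worker who may retire holds at least as much stock as an equally wealthy worker who may not. We determine how far this conclusion extends. We keep their preferences, income and stock, and add traded jump risk, so that the market is complete and the log state-price density is a L\'evy process with finite jump intensity. The portfolio comparison holds for all income and leisure levels if and only if there are no good-news jumps, that is, no downward jumps of the state-price density. If good-news jumps occur and their sizes have all exponential moments, the comparison fails for every agent who ever retires: the difference of the two stock holdings changes sign infinitely often near the borrowing limit. We also prove two bounds valid in all these markets. A worker with positive wealth holds more stock than an equally wealthy retiree, and her consumption exceeds the no-retirement benchmark by at most the distance from her income to the no-retirement threshold. Examples with a single jump size show that both bounds are sharp over this class of markets.
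\end{abstract}

\maketitle

\section{Introduction}

Adding a voluntary retirement date to the problem of Merton \cite{M} leads to a well-known prediction: the option to retire makes a worker consume less and invest more in the stock (Choi and Shim \cite{CS}; Farhi and Panageas \cite{FP}; Choi et al.\ \cite{CSS}; see also Dybvig and Liu \cite{DL} and Yang and Koo \cite{YK}). Jeon and Koo \cite{JK} solve the Black--Scholes version of the problem for general pairs of utility functions, and Bo et al.\ \cite{BHZ} observe the same portfolio effect numerically under shortfall risk. Stopping problems of this kind have been studied with jumps by Guan et al.\ \cite{G} and, numerically, by Zhang and Yang \cite{ZY}. Adema et al.\ \cite{ABM} find that flexible retirement need not raise the demand for risky assets in general equilibrium. We know of no earlier result identifying the jump markets in which the prediction holds for a worker with a constant wage.

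Our starting point is the model of Gang and Shin \cite{GS}, in which utility is exponential in a weighted sum of consumption and leisure. Let $\alpha$ be the weight on consumption, let $\underline L<\overline L$ be leisure before and after retirement, and let $Y$ be labor income. They show that the agent never retires exactly when
\[
Y\ \ge\ K:=\tfrac{1-\alpha}{\alpha}(\overline L-\underline L).
\]
For $Y<K$ they compare, at equal wealth, the consumption $c$ and stock holding $\pi$ of the worker (pre), a retiree (post), and a benchmark agent who must work forever (Mer):
\begin{equation}\label{GS}
c^{\pre}\le c^{\Mer},\qquad \pi^{\post}<\pi^{\Mer}\le\pi^{\pre}.
\end{equation}
They also find that $\pi^{\pre}$ is non-decreasing in $\overline L$ and non-increasing in $\underline L$. A special feature of their model is that the last inequality in \eqref{GS} is an equality on a whole interval of low wealth. This raises the question of which changes to the market the inequality can survive.

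To answer it, we leave the agent and the stock unchanged and add contracts on events that arrive at a finite Poisson rate. The resulting market is complete, like those of Jeanblanc-Picqu\'e and Pontier \cite{JP} and Liu and Pan \cite{LP}. We call an event \emph{good news} if the state-price density falls when it occurs, and \emph{bad news} if it rises. We solve the problem by the dual approach with stopping (Karatzas and Wang \cite{KW}) and the Wiener--Hopf and running-supremum methods (Mordecki \cite{Mo}; Bank and El Karoui \cite{BE}; Boyarchenko and Levendorski\u{\i} \cite{BL}). These methods are known. The new results concern the comparison of the resulting policies, and there are two of them.

First, we characterize the markets in this class for which the portfolio conclusions hold. The inequality $\pi^{\Mer}\le\pi^{\pre}$ for all income and leisure levels, and the monotonicity of $\pi^{\pre}$ in leisure, are each equivalent to the absence of good news (Corollary \ref{dichotomy}). Bad news is harmless, whatever its distribution. Any good news, however small or rare, reverses the inequality for some incomes close to $K$, at wealth levels where consumption is positive. If the good-news jumps have all exponential moments, then for \emph{every} $Y<K$ the difference $\pi^{\pre}-\pi^{\Mer}$ changes sign infinitely often near the borrowing limit (Theorem \ref{reversal}).

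Second, we find what remains of \eqref{GS} in every market of the class:
\[
c^{\pre}\le c^{\Mer}+(K-Y),\qquad \pi^{\post}<\pi^{\pre}\ \text{ at positive wealth}.
\]
Both bounds are sharp when the market and the preferences vary (Proposition \ref{universal} and Theorem \ref{sharp}). In particular, the option to retire can remove all but an arbitrarily small fraction of the stock holding of a worker with positive wealth and positive consumption.

Sections \ref{sec:model} and \ref{sec:problem} set out the model and the optimization problem. Section \ref{sec:bench} treats the two problems without a retirement decision, Section \ref{sec:free} finds the retirement boundary, and Section \ref{sec:ver} verifies optimality. The main results are in Sections \ref{sec:prop} and \ref{sec:size}, and Section \ref{sec:concl} concludes.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion and let $N(dt,dz)$ be an independent Poisson random measure on $(0,\infty)\times(\R\setminus\{0\})$ with intensity $dt\,\Pi(dz)$ under $\mathbb P$. We use their augmented filtration. Throughout the paper we assume that
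\[
\Pi\quad\text{and}\quad \nu(dz):=e^{-z}\,\Pi(dz)\quad\text{are finite measures.}
\]
There is a bond with interest rate $r>0$ and a stock with $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$, where $\sigma>0$ and $\theta:=(\mu-r)/\sigma>0$. There are also event contracts. A position $\eta_t(\cdot)$ pays $\eta_t(z)$ if an event with mark $z$ occurs at time $t$, and costs $\int\eta_t(z)\nu(dz)$ per unit of time.

Contracts on marks $z<0$ cost more than their expected payoff, like crash insurance. Contracts on marks $z>0$ cost less. We say that the market \emph{has good news} if $\Pi((0,\infty))>0$. When $\Pi$ has a single atom, the contract amounts to one additional risky asset. When $\Pi=0$, we recover the market of \cite{GS}.

The agent earns $Y>0$ until an irreversible retirement time $\tau$, a stopping time with values in $[0,\infty]$. She consumes at a progressively measurable rate $c_t\ge0$ and holds the amount $\pi_t$ in the stock, with $\pi$ and $\eta$ predictable. Her wealth starts at $x>-Y/r$ and satisfies
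\begin{equation}\label{wealth}
dX_t=\{(\mu-r)\pi_t+rX_t-c_t+Y\one_{\{t<\tau\}}\}dt+\sigma\pi_t\,dB_t+\int\eta_t(z)\{N(dt,dz)-\nu(dz)dt\}.
\end{equation}
A plan $(c,\pi,\eta,\tau)$ is admissible if $c_t+\pi_t^2+\int|\eta_t|\,d(\Pi+\nu)$ is almost surely locally integrable in $t$, $X_t>-Y/r$ for $t<\tau$, and $X_t\ge0$ for $t\ge\tau$.

\section{Optimization problem}\label{sec:problem}

Leisure $l_t$ equals $\underline L$ before $\tau$ and $\overline L$ afterwards, where $0<\underline L<\overline L$. As in \cite{GS}, the agent maximizes $\E\int_0^\infty e^{-\beta t}U(c_t,l_t)dt$, where
\[
U(c,l)=-\frac{e^{-\gamma^*\{\alpha c+(1-\alpha)l\}}}{\alpha\gamma^*},\qquad \beta,\gamma^*>0,\quad \alpha\in(0,1).
\]
We have $U(c,\overline L)=U(c+K,\underline L)$. Measuring all monetary quantities, including $K$, in units of $1/(\alpha\gamma^*)$, we may take $\alpha\gamma^*=1$. Up to a positive factor, the objective becomes
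\begin{equation}\label{problem}
\mathcal U(c,\tau)=-\E\int_0^\infty e^{-\beta t}\exp\bigl(-c_t-K\one_{\{t\ge\tau\}}\bigr)dt .
\end{equation}
Thus leisure matters only through $K$, which increases with $\overline L$ and decreases with $\underline L$.

The state-price density is $H_t=e^{-\beta t-Z_t}$, where
\[
Z_t:=mt+\theta(B_t+\theta t)+\int_0^t\!\!\int z\,N(ds,dz),\qquad m:=r-\beta-\tfrac{\theta^2}{2}-\int(e^z-1)\nu(dz).
\]
For an admissible plan, It\^o's formula shows that
\begin{equation}\label{locmart}
H_t\Bigl(X_t+\frac Yr\Bigr)+\int_0^tH_s\bigl(c_s+Y\one_{\{s\ge\tau\}}\bigr)ds
\end{equation}
is a non-negative local martingale. This gives the budget constraint
\begin{equation}\label{budget}
\E\int_0^\infty H_t\bigl(c_t+Y\one_{\{t\ge\tau\}}\bigr)dt\le x+\frac Yr .
\end{equation}

Let $\psi(\xi):=e^\xi$ for $\xi\le0$ and $\psi(\xi):=1+\xi$ for $\xi\ge0$. For $c\ge0$,
\[
-e^{-c}\le e^{-\xi}\{c-\psi(\xi)\},\qquad -e^{-c-K}\le e^{-\xi}\{c-\psi(\xi-K)\},
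\]
with equality exactly at $c=\xi^+$ and $c=(\xi-K)^+$, respectively. We write the Lagrange multiplier as $e^{-\xi}$ and set
\[
\xi_t:=\xi+Z_t,\qquad \kappa(\xi):=\psi(\xi)-\psi(\xi-K).
\]
Since $e^{-\beta t-\xi_t}=e^{-\xi}H_t$, these inequalities and \eqref{budget} give, for every $\xi\in\R$,
\begin{equation}\label{duality}
e^{\xi}\,\mathcal U(c,\tau)\le x+\frac Yr-\E\int_0^\infty H_t\psi(\xi_t)dt+\E\int_\tau^\infty H_t\{\kappa(\xi_t)-Y\}dt .
\end{equation}
The expectations are finite because $0<\psi(\xi)\le e^\xi$ and $0<\kappa\le K$.

\section{Post-retirement and benchmark wealth}\label{sec:bench}

Let $\Q$ be a law under which $Z$ is a L\'evy process with generator
\[
\mathcal L\phi=\tfrac{\theta^2}{2}\phi''+m\phi'+\int\{\phi(\cdot+z)-\phi\}\,\nu(dz),
\]
and $T$ is an independent exponential time of rate $r$. By Girsanov's theorem, if $\Phi_t$ is a non-negative or bounded functional of $(Z_s)_{s\le t}$, then
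\begin{equation}\label{pricing}
\E\int_0^\infty H_t\Phi_t\,dt=\EQ\int_0^\infty e^{-rt}\Phi_t\,dt=\frac1r\,\EQ\Phi_T .
\end{equation}
In particular, $\EQ e^{Z_T}=r/\beta$. Define
\[
\oZ:=\sup_{t\le T}Z_t,\qquad \uZ:=\inf_{t\le T}Z_t,\qquad G(s):=\Q(\oZ\ge s).
\]
We use the Wiener--Hopf factorization in the following form (Bertoin \cite[Chapter VI]{B}): \emph{$\oZ$ and $Z_T-\oZ$ are independent, and $Z_T-\oZ$ has the law of $\uZ$.}

Since $\theta>0$, the characteristic function of $Z_T$ is integrable. Hence $Z_T$ has a continuous density $f$ that vanishes at infinity. Considering the event that no jump precedes $T$, we see that $f>0$, and that $\oZ$ and $\uZ$ have supports $[0,\infty)$ and $(-\infty,0]$.

We also need a standard regularity fact. Let $u$ be continuous, let $\phi$ be Borel with $\phi(\xi)/(1+e^\xi)$ bounded, and let $\zeta$ be the first time that $\xi_t$ jumps or lies outside a bounded interval $(a_1,a_2)$. Suppose that
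\begin{equation}\label{meanvalue}
\phi(\xi)=\EQ\Bigl[\int_0^\zeta e^{-rt}u(\xi_t)dt+e^{-r\zeta}\phi(\xi_\zeta)\Bigr],\qquad \xi\in[a_1,a_2].
\end{equation}
After integrating out the first jump, this is the Green's function formula for the boundary value problem
\[
\tfrac{\theta^2}{2}\phi''+m\phi'-\{r+\nu(\R)\}\phi=-u-\int\phi(\cdot+z)\nu(dz)\quad\text{on }(a_1,a_2).
\]
Therefore $\phi\in C^1([a_1,a_2])$, with $|\phi'|$ bounded in terms of $a_2-a_1$ and the suprema of the data. If $\phi$ is continuous on $\R$, then $\phi\in C^2([a_1,a_2])$ and $(r-\mathcal L)\phi=u$ there.

\begin{lemma}\label{fluct}\ \\
(i) $\oZ$ has a bounded continuous density $p=-G'$ on $[0,\infty)$.\\
(ii) The limit $\rho:=\lim_{s\to\infty}-s^{-1}\ln G(s)$ exists in $[1,\infty)$. Moreover, $G(s)\le e^{-\rho s}$ for $s\ge0$, and $e^sG(s)\to0$ as $s\to\infty$.\\
(iii) If the market has no good news, then $G(s)=e^{-\rho s}$ for $s\ge0$, and $\rho>1$.\\
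(iv) If the market has good news, then $f(0)>\rho\,\Q(Z_T>0)$.
\end{lemma}

\begin{proof}
Let $T_s:=\inf\{t\ge0:Z_t\ge s\}$, so that $G(s)=\EQ e^{-rT_s}$, with $G=1$ on $(-\infty,0]$.

\noindent(i) By the strong Markov property, $\phi(\xi)=G(-\xi)$ satisfies \eqref{meanvalue} with $u=0$ on every unit interval in $(-\infty,0]$. The data are uniformly bounded.

\noindent(ii) Let $O_s:=Z_{T_s}-s\ge0$ be the overshoot, defined on $\{T_s<\infty\}$. For $s,t>0$,
\begin{equation}\label{supermult}
G(s+t)=\EQ\bigl[e^{-rT_s}G(t-O_s)\bigr]\ge G(s)G(t).
\end{equation}
By Fekete's lemma, $-s^{-1}\ln G(s)$ converges to its infimum $\rho<\infty$. The factorization gives $\EQ e^{\oZ}\,\EQ e^{\uZ}=r/\beta$, so $\EQ e^{\oZ}<\infty$. Hence $e^sG(s)\to0$ and $\rho\ge1$.

\noindent(iii) Here $O_s=0$, so \eqref{supermult} is an equality and $G$ is exponential. Since $e^sG(s)\to0$, we have $\rho>1$.

\noindent(iv) Let $s,\varepsilon>0$. The strong Markov property at $T_s$ and the lack of memory of $T$ give
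\[
\Q(s\le Z_T\le s+\varepsilon)\le G(s)\,\varepsilon\max f .
\]
Thus $f(s)\le G(s)\max f<\max f$. In the same way, $f(-s)\le\Q(\uZ\le-s)\max f<\max f$. So the maximum is attained at $0$, and $f(s)\le f(0)G(s)$ for $s>0$. (This also follows from the classical formula for hitting times of points in \cite[Chapter II]{B}.)

With good news, the first jump carries $Z$ across $s$ for the first time with positive probability, and then $O_s>0$. Since $G$ is strictly decreasing on $[0,\infty)$, the inequality in \eqref{supermult} is strict. Hence the continuous function $G$ is not identically $e^{-\rho s}$, and by (ii),
\[
\Q(Z_T>0)\le f(0)\int_0^\infty G(s)ds<\frac{f(0)}{\rho}.\qedhere
\]
\end{proof}

Let
\[
C(\xi):=\EQ(\xi+\uZ)^+ .
\]
This function is convex and $1$-Lipschitz. It vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$. The cost of the consumption stream $\xi_t^+$ is
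\begin{equation}\label{W0}
W_0(\xi):=\E\int_0^\infty H_t\,\xi_t^+dt=\frac1r\EQ(\xi+Z_T)^+=\frac1r\EQ C(\xi+\oZ).
\end{equation}
Differentiating, and applying \eqref{meanvalue}, we obtain
\begin{equation}\label{W0prime}
rW_0'(\xi)=\Q(Z_T>-\xi),\qquad rW_0''(\xi)=f(-\xi),\qquad (r-\mathcal L)W_0(\xi)=\xi^+ .
\end{equation}
So $W_0$ is a strictly convex increasing bijection from $\R$ onto $(0,\infty)$. It will describe the wealth of both the retiree and the benchmark agent.

\section{Solution to the free boundary problem}\label{sec:free}

To maximize the last term of \eqref{duality}, define
\[
g(\xi):=\EQ\kappa(\xi+\uZ)-Y,\qquad \omega(\xi):=e^{-\xi}g'(\xi).
\]
Direct calculation gives $e^{-\xi}\kappa'(\xi)=(e^{-\xi^+}-e^{-K})^+$ and $\kappa(\xi)-\kappa'(\xi)=\xi^+-(\xi-K)^+$. Since $\uZ$ is unbounded below and $\kappa'\le1$, it follows that
\begin{gather}
\omega\text{ is continuous, non-increasing and independent of }Y,\qquad 0<\omega(\xi)\le e^{-\xi},\label{omega}\\
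g'-g=Y-C+C(\cdot-K).\label{gg}
\end{gather}
The function $g$ increases strictly from $-Y$ to $K-Y$. If $Y<K$, let $b$ be its zero. If $Y\ge K$, let $b=\infty$. For fixed $K$, the relation
\begin{equation}\label{Yb}
Y=\EQ\kappa(b+\uZ)
\end{equation}
is an increasing bijection between $b\in\R$ and $Y\in(0,K)$.

\begin{lemma}\label{stop}
The last term of \eqref{duality} has the unique maximizer $\tau^*:=\inf\{t\ge0:\xi_t\ge b\}$.
\end{lemma}

\begin{proof}
We use the running-supremum argument of \cite{BE,BL}. For every stopping time $\tau$,
\[
\E\int_\tau^\infty H_t\{\kappa(\xi_t)-Y\}dt=\E\int_\tau^\infty H_t\,g\Bigl(\sup_{\tau\le s\le t}\xi_s\Bigr)dt\le\E\int_0^\infty H_t\,g^+\Bigl(\sup_{s\le t}\xi_s\Bigr)dt .
\]
For $\tau=0$, the equality follows from \eqref{pricing} and the factorization. For general $\tau$, it then follows from the strong Markov property. The inequality holds path by path, and is an equality when $\tau=\tau^*$. It is strict on $\{\tau<\tau^*\}$, where $g(\xi_\tau)<0$. It is also strict on $\{\tau>\tau^*\}$, because $\theta>0$ makes the running supremum exceed $b$ immediately after $\tau^*$.
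\end{proof}

The corresponding consumption is $c_t^*:=\xi_t^+\one_{\{t<\tau^*\}}+(\xi_t-K)^+\one_{\{t\ge\tau^*\}}$. Let $W(\xi)$ be the left-hand side of \eqref{budget} for $(c^*,\tau^*)$. If $Y\ge K$, then $W=W_0$. For the rest of this section, let $Y<K$.

The events $\{\tau^*\le T\}$ and $\{\xi+\oZ\ge b\}$ agree $\Q$-almost surely. Conditioning on $\oZ$ in \eqref{pricing} gives
\begin{equation}\label{W}
W(\xi)=\frac1r\EQ F(\xi+\oZ),\qquad F(s):=\begin{cases}C(s),&s<b,\\ C(s-K)+Y,&s\ge b.\end{cases}
\end{equation}
By \eqref{gg}, $F-C=(g'-g)\one_{[b,\infty)}$. Hence the difference $D:=W-W_0$ satisfies
\begin{equation}\label{D}
rD(\xi)=\int_b^\infty(g'-g)(s)\,p(s-\xi)ds=\int_b^\infty g'(s)\,(p-G)(s-\xi)ds,\qquad \xi<b,
\end{equation}
where we integrated by parts using $g(b)=0$.

\begin{lemma}\label{Wreg}
Let $Y<K$.\\
(i) $W$ is a continuous increasing bijection from $\R$ onto $(0,\infty)$, and $W=W_0(\cdot-K)+Y/r$ on $[b,\infty)$.\\
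(ii) $W\in C^2((-\infty,b])$, $(r-\mathcal L)W(\xi)=\xi^+$ for $\xi<b$, and $W'(b-)\ge W'(b+)$.\\
(iii) $|rD(\xi)|\le KG(b-\xi)$ for all $\xi$, and $|rD'(\xi)|\le G(b-\xi)+g'(b)\sup p$ for $\xi<b$.
\end{lemma}

\begin{proof}
The function $F$ jumps up by $g'(b)>0$ at $b$. Write $F=F_c+g'(b)\one_{[b,\infty)}$, where $F_c$ is non-decreasing and $1$-Lipschitz. Then
\[
rW(\xi)=\EQ F_c(\xi+\oZ)+g'(b)G(b-\xi).
\]
The first term is $C^1$, since its derivative is a convolution of the bounded function $F_c'$ with an integrable function. The second term is continuous, with derivative $g'(b)p(b-\xi)\ge0$ for $\xi<b$ and $0$ for $\xi>b$. This proves that $W$ is continuous and that $W'(b-)\ge W'(b+)$.

The function $F$ vanishes on a left half-line and increases strictly to infinity on a right half-line. As $\oZ$ is non-negative and unbounded, (i) follows. The rest of (ii) follows from \eqref{meanvalue}, which $W$ satisfies with $u(\xi)=\xi^+$ on intervals in $(-\infty,b]$. Finally, $g'-g$ is $1$-Lipschitz and bounded in absolute value by $K$, by \eqref{gg}. Applying the same decomposition to $F-C$ gives (iii).
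\end{proof}

\section{Verification and summary}\label{sec:ver}

The benchmark problem is \eqref{problem} with $\tau=\infty$ imposed. The post-retirement problem is \eqref{problem} with $\tau=0$ imposed and $x>0$.

\begin{theorem}[Verification]\label{ver}
Let $\xi=W^{-1}(x+Y/r)$. The optimal consumption and retirement time are $c^*$ and $\tau^*$, and they and the optimal stock holding are unique up to null sets. The agent never retires if and only if $Y\ge K$. If $Y<K$, she retires when her wealth first reaches or exceeds $\bar x:=W_0(b-K)$. The optimal policies, as functions of wealth, are
\begin{equation}\label{policies}
\begin{aligned}
(c^{\pre},\pi^{\pre})(x)&=\bigl(\xi^+,\tfrac\theta\sigma W'(\xi)\bigr)&&\text{where }W(\xi)=x+\tfrac Yr,\quad -\tfrac Yr<x<\bar x,\\
(c^{\Mer},\pi^{\Mer})(x)&=\bigl(\xi^+,\tfrac\theta\sigma W_0'(\xi)\bigr)&&\text{where }W_0(\xi)=x+\tfrac Yr,\\
(c^{\post},\pi^{\post})(x)&=\bigl(\xi^+,\tfrac\theta\sigma W_0'(\xi)\bigr)&&\text{where }W_0(\xi)=x.
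\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Set $X_t=W(\xi_t)-Y/r$ for $t\le\tau^*$ and $X_t=W_0(\xi_t-K)$ for $t\ge\tau^*$. The two definitions agree at $\tau^*$ by Lemma \ref{Wreg}(i). Up to $\tau^*$, take
\[
\pi_t=\tfrac\theta\sigma W'(\xi_{t-}),\qquad \eta_t(z)=W(\xi_{t-}+z)-W(\xi_{t-}),
\]
and afterwards use the same formulas with $W_0(\cdot-K)$ in place of $W$. It\^o's formula between jumps, together with \eqref{W0prime} and Lemma \ref{Wreg}(ii), gives \eqref{wealth}. The plan is admissible, since $W$ and $W_0$ are positive and Lipschitz.

By the choice of $\xi$, this plan attains equality in \eqref{budget} and \eqref{duality}. By Lemma \ref{stop}, it is optimal. Any optimal plan must attain the same equalities, so it has $\tau=\tau^*$ and $c=c^*$. Equality in \eqref{budget} forces the supermartingale \eqref{locmart} to equal the conditional expectation of the integral in \eqref{budget}. This determines $X$, and hence $\pi$. The same argument with $\tau$ fixed at $\infty$ or $0$ solves the other two problems.
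\end{proof}

\begin{remark}
In \cite{GS}, the pre-retirement policies are computed from a dual function, their (5.6), that leaves out the term received at retirement. The policies in \eqref{policies} are those of the full problem, their (3.1). For this reason we use no result of \cite{GS} in our proofs. The case $\Pi=0$ of Propositions \ref{universal} and \ref{badnews} confirms that the conclusions quoted in the introduction hold for the optimal plan.
\end{remark}

\section{Properties of the optimal plan}\label{sec:prop}

From now on, $0<Y<K$ and $-Y/r<x<\bar x$. The letters $k,k_1,k_2,\dots$ denote positive constants. Define
\[
\delta(\xi):=W_0^{-1}(W(\xi))-\xi,\qquad \xi<b .
\]
A worker in state $\xi$ has the same wealth $x=W(\xi)-Y/r$ as a benchmark agent in state $\xi+\delta(\xi)$. By \eqref{policies},
\begin{equation}\label{ratio}
c^{\pre}(x)=\xi^+,\qquad c^{\Mer}(x)=(\xi+\delta(\xi))^+,\qquad \frac{\pi^{\pre}(x)}{\pi^{\Mer}(x)}=1+\delta'(\xi).
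\end{equation}

\begin{proposition}[Properties of every market of Section \ref{sec:model}]\label{universal}\ \\
(i) $\bar x$ is strictly increasing in $Y$ and strictly decreasing in $K$.\\
(ii) $c^{\pre}(x)\le c^{\Mer}(x)+(K-Y)$.\\
(iii) If $x>0$, then $\pi^{\post}(x)<\min\{\pi^{\pre}(x),\pi^{\Mer}(x)\}$.
\end{proposition}

\begin{proof}\ \\
(i) The number $s=b-K$ solves $\EQ[\psi(s+K+\uZ)-\psi(s+\uZ)]=Y$. The left-hand side is strictly increasing in $s$ and in $K$.

\noindent(ii) Since $C$ is non-decreasing and $1$-Lipschitz, $F\ge C(\cdot-K+Y)$. Hence $W\ge W_0(\cdot-K+Y)$, that is, $\delta\ge-(K-Y)$. Now use \eqref{ratio}.

\noindent(iii) Strict convexity of $W_0$ gives $\pi^{\post}<\pi^{\Mer}$. The function $F-C(\cdot-K)$ is non-decreasing on $(-\infty,b)$ because $C$ is convex. It jumps up at $b$ and equals $Y$ from then on. So $W-W_0(\cdot-K)$ is non-decreasing, and is less than $Y/r$ on $(-\infty,b)$. For $x=W(\xi)-Y/r$ this yields $x<W_0(\xi-K)$, and therefore
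\[
\pi^{\post}(x)<\tfrac\theta\sigma W_0'(\xi-K)\le\tfrac\theta\sigma W'(\xi)=\pi^{\pre}(x).\qedhere
\]
\end{proof}

\begin{proposition}[Markets without good news]\label{badnews}
Suppose that $\Pi((0,\infty))=0$.\\
(i) $c^{\pre}(x)\le c^{\Mer}(x)$ and $\pi^{\pre}(x)\ge\pi^{\Mer}(x)$. Both are strict if $c^{\Mer}(x)>0$, and both are equalities otherwise.\\
(ii) For fixed $x$, and as long as $x<\bar x$, $c^{\pre}(x)$ is non-increasing in $K$ and $\pi^{\pre}(x)$ is non-decreasing in $K$.
\end{proposition}

\begin{proof}
Here $p(s)=\rho e^{-\rho s}$ with $\rho>1$. For $\xi<b$, \eqref{D} gives
\[
W(\xi)=W_0(\xi)+\Theta e^{\rho\xi},\qquad \Theta:=\frac{\rho(\rho-1)}{r}\int_\R e^{-\rho s}g^+(s)ds>0,
\]
which has the form familiar from the Black--Scholes case \cite{JK}. Differentiating $rW(\xi)=\rho\int_\xi^\infty e^{-\rho(s-\xi)}F(s)ds$ gives $W'=\rho(W-C/r)$ on $(-\infty,b)$. The same equation holds for $W_0$ on $\R$. Since $C(\xi)=C(\xi^+)$, both the worker and the benchmark agent satisfy
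\begin{equation}\label{link}
\pi(x)=\frac{\theta\rho}{\sigma}\Bigl(x+\frac{Y-C(c(x))}{r}\Bigr).
\end{equation}
As $\Theta>0$, we have $\delta>0$, and (i) follows from \eqref{ratio} and \eqref{link}. The function $g$ increases with $K$, so $\Theta$ does too. The solution of $W(\xi)=x+Y/r$ therefore decreases with $K$, and \eqref{link} gives (ii).
\end{proof}

The next theorem shows that the hypothesis of Proposition \ref{badnews} cannot be weakened for the portfolio.

\begin{theorem}[Markets with good news]\label{reversal}
Suppose that $\Pi((0,\infty))>0$.\\
(i) For every $K>0$ there are incomes $Y_n\uparrow K$ and pre-retirement wealth levels $x_n$ at which
\[
c^{\pre}(x_n)>0,\qquad c^{\Mer}(x_n)>0,\qquad \pi^{\pre}(x_n)<\pi^{\Mer}(x_n).
\]
If $K\le rW_0(0)$, one can take $x_n>0$.\\
(ii) Suppose also that $\int_{(0,\infty)}e^{\lambda z}\Pi(dz)<\infty$ for all $\lambda>0$. Then for every $0<Y<K$, the function $\pi^{\pre}-\pi^{\Mer}$ takes both positive and negative values in every right neighborhood of $-Y/r$.
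\end{theorem}

The moment condition in (ii) covers every market with finitely many event contracts, as well as Gaussian marks.

\begin{proof}[Proof of (i)]
By \eqref{W0prime} and Lemma \ref{fluct}(iv), $(\ln W_0')'(0)>\rho$. By continuity, we can fix $0<\xi_1<\xi_2$ such that, with $\ell:=\xi_2-\xi_1$,
\begin{equation}\label{chi}
\chi:=W_0'(\xi_1)/W_0'(\xi_2)<e^{-\rho\ell}.
\end{equation}
In this proof $\xi_1$ and $\xi_2$ denote these two numbers. Fix $K$, parametrize income by $b$ through \eqref{Yb}, and write $D_b$ and $\delta_b$ for $D$ and $\delta$. By Lemma \ref{Wreg}(iii), both tend to $0$ uniformly on $[\xi_1,\xi_2]$ as $b\to\infty$.

It suffices to show that $\delta_b(\xi_1)>\delta_b(\xi_2)$ for arbitrarily large $b$. Indeed, $\delta_b'$ is then negative at some point of $(\xi_1,\xi_2)$, and \eqref{ratio} gives the three inequalities when $b$ is large. The wealth at that point is at least $W_0(\xi_1)-K/r+o(1)$, which is eventually positive if $K\le rW_0(0)$.

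Suppose, to the contrary, that $\delta_b(\xi_1)\le\delta_b(\xi_2)$ for all large $b$. Since $D_b(\xi)=W_0(\xi+\delta_b(\xi))-W_0(\xi)$, Taylor's formula gives
\begin{equation}\label{taylor}
D_b(\xi_1)\le W_0(\xi_1+\delta_b(\xi_2))-W_0(\xi_1)=\chi D_b(\xi_2)+O\bigl(D_b(\xi_2)^2\bigr).
\end{equation}
We will deduce that $G$ decays at a rate greater than $\rho$.

Let $M_\xi(s):=e^sG(s-\xi)$, which tends to $0$ as $s\to\infty$. For $b>\xi$, \eqref{D} reads
\begin{equation}\label{DM}
rD_b(\xi)=-\int_b^\infty\omega(s)M_\xi'(s)ds=\omega(b)M_\xi(b)+\int_b^\infty M_\xi\,d\omega .
\end{equation}
The last two terms have opposite signs by \eqref{omega}. Using Lemma \ref{fluct}(ii), we get
\begin{equation}\label{Dbound}
|rD_b(\xi)|\le\omega(b)\sup_{s\ge b}M_\xi(s)\le e^{\rho\xi}\,\omega(b)\,e^{-(\rho-1)b}.
\end{equation}
Put $R(b):=r\{D_b(\xi_1)-\chi D_b(\xi_2)\}$ and $M:=M_{\xi_1}-\chi M_{\xi_2}$. By \eqref{taylor} and \eqref{Dbound},
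\[
R(b)\le k_1\,\omega(b)^2e^{-2(\rho-1)b}\ \text{ for large }b,\qquad \lim_{b\to\infty}R(b)/\omega(b)=0 .
\]
Since $\omega$ does not depend on income, \eqref{DM} gives $R'=\omega M'$. Integrating $M'=R'/\omega$ by parts over $[b,t]$ yields
\[
M(b)-M(t)=\frac{R(b)}{\omega(b)}-\frac{R(t)}{\omega(t)}+\int_b^tR\;d\Bigl(\frac1\omega\Bigr).
\]
The measure $d(1/\omega)$ is non-negative, and $\int_b^t\omega^2\,d(1/\omega)=\omega(b)-\omega(t)$. Letting $t\to\infty$, and using $\rho\ge1$ and $\omega(b)\le e^{-b}$, we obtain
\[
M(b)\le2k_1\,\omega(b)\,e^{-2(\rho-1)b}\le2k_1e^{b-2\rho b}.
\]
With $s=b-\xi_2$, this says that $G(s+\ell)\le\chi G(s)+k_2e^{-2\rho s}$ for all $s\ge s_0$, for some $s_0$. Iteration gives $G(s_0+n\ell)=O(n\chi_1^n)$, where $\chi_1:=\max\{\chi,e^{-2\rho\ell}\}$. By \eqref{chi}, $\chi_1<e^{-\rho\ell}$. This contradicts the definition of $\rho$.
\end{proof}

\begin{proof}[Proof of (ii)]
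We use Landau's method for proving oscillation, familiar from analytic number theory. It rests on the following theorem (Widder \cite[Chapter II, Theorem 5b]{Wi}): if the one-sided Laplace transform of a non-negative function has a finite abscissa of convergence, then the real point on that abscissa is a singularity of the transform.

Write $\widehat\phi(\lambda):=\int_\R e^{-\lambda\xi}\phi(\xi)d\xi$. The functions $F$ and $C$ vanish on a left half-line and grow linearly, so $\widehat F$ and $\widehat C$ are analytic for $\operatorname{Re}\lambda>0$. By the moment condition, so is
\[
\Lambda(\lambda):=\tfrac{\theta^2}{2}\lambda^2+m\lambda+\int(e^{\lambda z}-1)\nu(dz).
\]
On $[0,\infty)$ the function $\Lambda$ is convex and tends to infinity, with $\Lambda(0)=0$ and $\Lambda(1)=r-\beta$. Thus $r-\Lambda$ has exactly one positive zero $\lambda_0$. It is simple, and $\lambda_0>1$. Since
\[
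\widehat F(\lambda_0)-\widehat C(\lambda_0)=\int_b^\infty e^{-\lambda_0s}(g'-g)(s)ds=(\lambda_0-1)\int_b^\infty e^{-\lambda_0s}g(s)ds>0,
\]
there is $\delta_0>0$ with $\widehat F(\lambda_0)=e^{\lambda_0\delta_0}\widehat C(\lambda_0)$. Define
\[
\Delta(\xi):=W(\xi)-W_0(\xi+\delta_0).
\]
This function is continuous. It is bounded, because $D$ and $W_0'$ are bounded.

We claim that $\Delta$ takes both signs on every left half-line. Then so does $\delta-\delta_0$, hence so does $\delta'$, and \eqref{ratio} proves (ii). Suppose instead that $\Delta\ge0$ throughout, or $\Delta\le0$ throughout, some half-line $(-\infty,a_0]$.

\smallskip
\noindent\emph{Step 1: $\Delta$ vanishes on a left half-line.}
For $0<\lambda<\lambda_0$, the factorization gives $\EQ e^{\lambda\oZ}\,\EQ e^{\lambda\uZ}=r/(r-\Lambda(\lambda))$. By \eqref{W0}, \eqref{W} and Fubini's theorem, $\widehat\Delta(\lambda)$ converges absolutely for these $\lambda$, and
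\[
\widehat\Delta(\lambda)=\frac{\widehat F(\lambda)-e^{\lambda\delta_0}\widehat C(\lambda)}{\{r-\Lambda(\lambda)\}\,\EQ e^{\lambda\uZ}}=:\Gamma(\lambda).
\]
Our choice of $\delta_0$ cancels the pole at $\lambda_0$, so $\Gamma$ is analytic at every point of $(0,\infty)$. Moreover, $\EQ e^{\lambda\uZ}\ge e^{-\lambda}\Q(\uZ\ge-1)$, so $|\Gamma(\lambda)|$ grows at most exponentially as $\lambda\to\infty$. For $0<\lambda<\lambda_0$ and a fixed choice of sign,
\[
\int_{-\infty}^{a_0}e^{-\lambda\xi}|\Delta(\xi)|d\xi=\pm\Bigl\{\Gamma(\lambda)-\int_{a_0}^\infty e^{-\lambda\xi}\Delta(\xi)d\xi\Bigr\}.
\]
The right-hand side has no singularity on $(0,\infty)$. By Landau's theorem, the left-hand side converges for all $\lambda>0$, and the identity persists. So the left-hand side is at most $e^{k\lambda}$ for large $\lambda$. This forces $\Delta(\xi)=0$ for $\xi<\min\{a_0,-k\}$.

On $(b,\infty)$ we have $\Delta'=W_0'(\cdot-K)-W_0'(\cdot+\delta_0)<0$. Hence there is a largest $a$ such that $\Delta=0$ on $(-\infty,a]$, and $a\le b$.

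\smallskip
\noindent\emph{Step 2: the jump term vanishes to the left of $a$.}
Let $h(\xi):=\int_{(0,\infty)}\Delta(\xi+z)\nu(dz)$. For $\xi<a$ we have $(r-\mathcal L)\Delta(\xi)=-h(\xi)$. By \eqref{W0prime} and Lemma \ref{Wreg}(ii),
\begin{equation}\label{kink}
h(\xi)=(\xi+\delta_0)^+-\xi^+,\qquad \xi<a .
\end{equation}
The derivative $\Delta''$ vanishes on $(-\infty,a)$, is continuous on $(-\infty,b]$, and is bounded on $(b,\infty)$ because $f$ is bounded. Also $\Delta'(b-)\ge\Delta'(b+)$. Consequently,
\[
\Delta(\xi+\varepsilon)+\Delta(\xi-\varepsilon)-2\Delta(\xi)\le k_1\varepsilon^2\qquad\text{for all }\xi\in\R,\ \varepsilon>0,
\]
and $h$ satisfies a bound of the same form. If $-\delta_0<a$, then by \eqref{kink} the second difference of $h$ at $-\delta_0$ would equal $\varepsilon$ for small $\varepsilon$, violating that bound. Therefore $a\le-\delta_0$, and \eqref{kink} gives $h=0$ on $(-\infty,a)$.

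\smallskip
\noindent\emph{Step 3: $\Delta$ vanishes beyond $a$.}
Since the market has good news, we can choose $\varepsilon>0$ with $\nu([\varepsilon,\infty))>0$. For $\lambda>0$, Fubini's theorem gives
\[
\widehat h(\lambda)=\widehat\Delta(\lambda)\int_{(0,\infty)}e^{\lambda z}\nu(dz).
\]
By Step 2 and the boundedness of $h$, $\widehat h(\lambda)=O(e^{-a\lambda})$ as $\lambda\to\infty$. Hence $\widehat\Delta(\lambda)=O(e^{-(a+\varepsilon)\lambda})$. We finish with the classical argument for bounded moments. The function
\[
P(\lambda):=\int_a^{a+\varepsilon}e^{\lambda(a+\varepsilon-\xi)}\Delta(\xi)d\xi
\]
is entire of exponential type and bounded on $\operatorname{Re}\lambda\le0$. It is also bounded on the positive real axis, where it equals
\[
e^{(a+\varepsilon)\lambda}\widehat\Delta(\lambda)-\int_{a+\varepsilon}^\infty e^{-\lambda(\xi-a-\varepsilon)}\Delta(\xi)d\xi .
\]
The Phragm\'en--Lindel\"of principle, applied in the two right quadrants, shows that $P$ is bounded on $\mathbb C$. So $P$ is constant, and letting $\lambda\to-\infty$ gives $P=0$. Thus $\Delta=0$ on $[a,a+\varepsilon]$, contradicting the choice of $a$.
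\end{proof}

\begin{corollary}\label{dichotomy}
For a market as in Section \ref{sec:model} and any $\beta>0$, the following are equivalent.\\
(a) The market has no good news.\\
(b) $\pi^{\pre}(x)\ge\pi^{\Mer}(x)$ for all $0<Y<K$ and all $x\in(-Y/r,\bar x)$.\\
(c) For all $Y>0$ and $x>-Y/r$, $\pi^{\pre}(x)$ is non-decreasing in $K$ on the set of $K>Y$ with $x<\bar x$. That is, it is non-decreasing in $\overline L$ and non-increasing in $\underline L$.
\end{corollary}

\begin{proof}
Proposition \ref{badnews} shows that (a) implies (c), and Theorem \ref{reversal}(i) shows that (b) implies (a).

Assume (c), take $x<\bar x$, and let $K$ decrease to $Y$. By Proposition \ref{universal}(i), $x$ stays below $\bar x$. Since $g<0$ when $K=Y$, and $g(\xi)$ is continuous in $K$, we have $b\to\infty$. Also $g'(b)\le\Q(b+\uZ<K)\to0$. By Lemma \ref{Wreg}(iii), $W\to W_0$ and $W'\to W_0'$ locally uniformly. Hence $\pi^{\pre}(x)\to\pi^{\Mer}(x)$, and (b) follows.
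\end{proof}

\begin{remark}
The moment condition in Theorem \ref{reversal}(ii) cannot simply be dropped. Let $\Pi(dz)=e^{-z}dz$ on $(0,\infty)$. By Kou and Wang \cite[Theorem 3.1]{KoW}, $G(s)=a_1e^{-\rho_1s}+a_2e^{-\rho_2s}$ with $a_1,a_2>0$ and $\rho_1<\rho_2$. Lemma \ref{fluct}(ii) gives $\rho_1>1$. For $\xi\le0$, \eqref{W0} takes the form $rW_0(\xi)=A_1e^{\rho_1\xi}+A_2e^{\rho_2\xi}$ with $A_i>0$.

Fix $K$ and let $b<0$. Then $Y=ke^b$ by \eqref{Yb}, and for $\xi<b$,
\[
rW(\xi)=YG(b-\xi)+rW_0(\xi-K)=\sum_{i=1}^2\tilde A_ie^{\rho_i\xi},\qquad \tilde A_i=ka_ie^{(1-\rho_i)b}+A_ie^{-\rho_iK}.
\]
At a given level, the slope of $A_1e^{\rho_1\xi}+A_2e^{\rho_2\xi}$ is strictly increasing in $A_2/A_1^{\rho_2/\rho_1}$, since this ratio determines the share of the second term. As $b\to-\infty$, we have $\tilde A_2/\tilde A_1^{\rho_2/\rho_1}\to\infty$ and $W(b)\to0$. So in this market $\pi^{\pre}>\pi^{\Mer}$ on all of $(-Y/r,\bar x)$ when $Y$ is small.
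\end{remark}

\begin{remark}[Economic interpretations]
A worker's wealth finances both future consumption and future retirement. Without good news, marginal utility must pass through every intermediate level on its way down. All claims that pay only in better states then have the same exposure to the stock per unit of value, however distant those states are. Saving for retirement shifts wealth from current consumption into such a claim, and so it cannot lower the stock holding.

With good news, a distant state can be reached by a jump. A claim on it is then financed in part by event contracts, and can be less exposed to the stock than a claim on nearby consumption. When income is close to $K$, retirement is such a distant state. This is the situation in Theorem \ref{reversal}(i).
\end{remark}

\section{Size of the reversal}\label{sec:size}

We now show that the reversal can be arbitrarily large, and that the bounds of Proposition \ref{universal} on $c^{\pre}$ and $\pi^{\pre}$ are sharp.

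\begin{theorem}\label{sharp}
Fix $r>0$ and $\varepsilon\in(0,1)$. Consider markets in which $\Pi$ has a single atom, at a mark $J>0$.\\
(i) For any given $\beta>0$, $\theta>0$ and event intensity $\Pi(\R)>0$, there are $J$, $0<Y<K$ and $x\in(-Y/r,\bar x)$ with $\pi^{\pre}(x)<\varepsilon\,\pi^{\Mer}(x)$.\\
(ii) For $\beta=r/2$, there are such a market with $J<\varepsilon$, parameters $0<Y<K$, and $x\in(0,\bar x)$ for which $c^{\pre}(x)>0$, $c^{\Mer}(x)>0$ and
\[
\pi^{\pre}(x)<(1+\varepsilon)\,\pi^{\post}(x)<\varepsilon\,\pi^{\Mer}(x).
\]
(iii) For $\beta=r/2$, there are such a market with $J<\varepsilon$, parameters $0<Y<K$, and $x\in(-Y/r,\bar x)$ for which
\[
c^{\pre}(x)>c^{\Mer}(x)+(1-\varepsilon)(K-Y).
\]
\end{theorem}

\begin{proof}\ \\
(i) Write $\lambda=\Pi(\R)$. For $J\ge1$, take $K=J$ and $b=0$, with $Y$ given by \eqref{Yb}. The constants below do not depend on $J$. Under $\Q$, jumps occur at rate $\lambda e^{-J}$. The drift $m$ lies in $[m_0-\lambda,m_0]$, where $m_0:=r-\beta-\theta^2/2$. Let $\rho_0>1$ be the value of $\rho$ for $\Pi=0$. Comparison with Brownian motions of drifts $m_0-\lambda$ and $m_0$ gives
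\[
Y=(1-e^{-J})\,\EQ e^{\uZ}\in[k_1,1],\qquad G(s)\le e^{-\rho_0s}+\tfrac\lambda re^{-J},\qquad G(J)\ge\Q(Z_T>J)\ge k_2e^{-J}.
\]
For the last bound, we require a jump before $T$ and a positive continuous part at $T$, and use $1-e^{-\lambda e^{-J}t}\ge e^{-J}(1-e^{-\lambda t})$.

Since $b=0$, we have $F=Y\one_{[0,\infty)}+C(\cdot-J)$, and so $rW(\xi)=YG(-\xi)+rW_0(\xi-J)$. Also $rW_0(\xi)\le\EQ e^{\xi+Z_T}=re^\xi/\beta$. Therefore
\[
k_3e^{-J}\le rW\le k_4e^{-J}\quad\text{on }[-J,-J/\rho_0].
\]
By the mean value theorem for $\ln W$, some $\xi$ in this interval satisfies $W'(\xi)/W(\xi)\le k_5/J$.

Let $\tilde\xi=\xi+\delta(\xi)$, so that $W_0(\tilde\xi)=W(\xi)$. From $k_4e^{-J}\ge rW_0(\tilde\xi)\ge(\tilde\xi+J)^+\Q(Z_T>J)$ we get $\tilde\xi\le-J+k_4/k_2$. The Cauchy--Schwarz inequality and $(s^+)^2\le2e^s$ give
\[
\bigl(rW_0(\tilde\xi)\bigr)^2\le\Q(\tilde\xi+Z_T>0)\cdot2\,\EQ e^{\tilde\xi+Z_T}\le rW_0'(\tilde\xi)\cdot k_6e^{-J}.
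\]
Hence $W_0'(\tilde\xi)/W_0(\tilde\xi)\ge k_3/k_6$. At $x=W(\xi)-Y/r$ we conclude that $\pi^{\pre}(x)/\pi^{\Mer}(x)\le k_7/J$. Now take $J$ large.

\medskip
\noindent(ii) Let $\beta=r/2$ and $\nu(\{J\})=r/\{2(e^J-1)\}$, so that $m=-\theta^2/2$. Let $\Sigma$ be the sum of the jumps of $Z$ before $T$. Its law does not depend on $\theta$, and
\[
\Q(\Sigma\ge nJ)=q^n\quad(n=0,1,\dots),\qquad q:=\frac1{2e^J-1},\qquad \EQ\Sigma=\frac{J}{2(e^J-1)}.
\]
Put $w_0(\xi):=\EQ(\xi+\Sigma)^+$.

We first fix $J$, $K$ and $b$ with $0<b\le J$ and $b<K$, define $Y$ by \eqref{Yb}, and let $\theta\downarrow0$. Using the same Brownian motion and jumps for all $\theta$, we have $Z_T\to\Sigma$, $\oZ\to\Sigma$ and $\uZ\to0$, almost surely and with an integrable bound. Thus $Y\to\kappa(b)$, while $C(s)\to s^+$ and $rW_0\to w_0$ uniformly. For $0<\xi<b$, we have $\xi+\Sigma<b$ if $\Sigma=0$, and $\xi+\Sigma>b$ otherwise. Dominated convergence in \eqref{W} gives
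\begin{equation}\label{lattice}
rW(\xi)\ \longrightarrow\ w(\xi):=(1-q)\xi+q\,\kappa(b)+w_0(\xi-K),\qquad 0<\xi<b .
\end{equation}

Now fix $K$ with $(1+\varepsilon)e^{-2K}<\varepsilon$, take $b=J$, and let $J\downarrow0$. Then $q\to1$, $\EQ\Sigma\to1/2$, and $\Sigma$ converges in law to an exponential variable of mean $1/2$. Hence $w_0$ converges pointwise to
\[
w_*(\xi):=\begin{cases}\tfrac12e^{2\xi},&\xi\le0,\\ \xi+\tfrac12,&\xi\ge0.\end{cases}
\]
The values $w(J/3)$ and $w(2J/3)$ tend to $1-e^{-K}+\tfrac12e^{-2K}$. The difference quotient of $w$ between these two points is $1-q$ plus an average of $\Q(\Sigma>K-\xi)$, so it tends to $e^{-2K}$.

Take a sequence of values $J\downarrow0$, with $\theta$ sufficiently small for each of them. By the mean value theorem and the monotonicity of $W$, there are points $\xi\in(J/3,2J/3)$ along this sequence such that
\[
rW'(\xi)\to e^{-2K},\qquad rW(\xi)\to1-e^{-K}+\tfrac12e^{-2K},\qquad Y\to1-e^{-K},\qquad rW_0\to w_* .
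\]
The functions $rW_0$ are convex and $w_*$ is $C^1$, so $rW_0'\to w_*'$ locally uniformly. For $x=W(\xi)-Y/r$ we obtain
\[
rx\to\tfrac12e^{-2K}>0,\qquad W_0^{-1}(x)\to-K,\qquad W_0^{-1}(x+Y/r)\to\tfrac12(1-e^{-K})^2>0 .
\]
By \eqref{policies}, both $c^{\pre}(x)$ and $c^{\Mer}(x)$ are eventually positive, and
\[
\frac{r\sigma}{\theta}\bigl(\pi^{\post},\pi^{\pre},\pi^{\Mer}\bigr)(x)\ \longrightarrow\ \bigl(e^{-2K},e^{-2K},1\bigr).
\]
This proves (ii).

\medskip
\noindent(iii) Use the markets of (ii) with $J<\varepsilon$, $K=J$, $b=J/2$ and $\xi=J/4$. Then
\[
0<K-\kappa(b)=\tfrac J2-1+e^{-J/2}\le\tfrac{J^2}{8}<\xi .
\]
We have $w_0(\xi-J)=q(\xi-J)+\EQ\Sigma$, and $w_0(s)=s+\EQ\Sigma$ for $s\ge0$. So \eqref{lattice} becomes
\[
w(\xi)=\xi+\EQ\Sigma-q\{K-\kappa(b)\}=w_0\bigl(\xi-q\{K-\kappa(b)\}\bigr).
\]
Since $w_0$ is strictly increasing, $\delta(\xi)\to-q\{K-\kappa(b)\}$ as $\theta\downarrow0$. By \eqref{ratio},
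\[
\frac{c^{\pre}(x)-c^{\Mer}(x)}{K-Y}\ \longrightarrow\ q .
\]
It remains to choose $J$ so small that $q>1-\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have examined the retirement model of Gang and Shin in complete markets with a Brownian stock and jump risk of finite intensity. The no-retirement threshold $K$ and the comparative statics of the retirement wealth hold in all these markets. The portfolio comparison with the benchmark and the monotonicity of the portfolio in leisure hold for all parameters exactly when there is no good news. With good news, the stock holding can come arbitrarily close to that of a retiree while being an arbitrarily small fraction of the benchmark, and in other examples consumption exceeds the benchmark by almost $K-Y$. Neither limit can be crossed.

Our proofs rely on market completeness and on the form of the exponential utility, and we make no claim about jumps that cannot be hedged. We have also not characterized the markets in which $c^{\pre}\le c^{\Mer}$ always holds. By \eqref{D}, the condition $p\ge G$ on $(0,\infty)$ is sufficient, and by Theorem \ref{sharp}(iii) some condition is needed.

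\end{document}
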